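# Cutting planes for scheduling disjunctions, with and without integer variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed logical/linear programming, two operations are kept from overlapping by a disjunction of inequalities in their start times, and the customary 0–1 variable is omitted. This paper asks what the omission costs when cutting planes are used. For every job shop, and for the zero-wait flow shop model of Hooker and Osorio, $K$ steps that each branch on a disjunction or derive a cut from one can prove a makespan bound of only $O(\ell\log^4K)$. Here $\ell$ is the length of the longest job, and the numbers of jobs and machines are irrelevant. With the 0–1 variables, $2n^3$ lift-and-project cuts prove the load bound for a machine with $n$ operations. For $n$ unit jobs on one machine, polynomially many cuts therefore reach the optimum of the 0–1 model, whereas the logical model needs $2^{\Omega(n^{1/4})}$ steps to reach any fixed fraction of it. The lower bound rests on a theorem about partitions of a cube into thin convex sets.

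## 1. Introduction

Mixed logical/linear programming (MLLP), as developed by Hooker and Osorio [17], allows a modeler to decide for each constraint whether integer variables are worth having. Scheduling supplies a leading example of a case in which they appear not to be. The convex hull of a scheduling disjunction is little smaller than the box that contains it, so the 0–1 variables contribute almost nothing to the continuous relaxation. Hooker and Osorio recommend removing them. They also show how to generate cutting planes from a disjunction in the continuous variables alone, and they compare these with lift-and-project cuts.

This raises a question. If both models may be strengthened by cuts, is the model without integer variables still as good? We show that it can be exponentially worse, even when the two models start from the same relaxation. The limitation applies to every shop in which some machine has a load much greater than the length of any job.

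### 1.1. General form of a shop model

There are $n$ jobs, each a sequence of operations with positive processing times. The *length* of a job is its total processing time, and $\ell$ denotes the greatest length. The *load* of a machine is the total processing time of its operations. The objective is to minimize the makespan $T$.

A *shop model* consists of a polyhedron $P_0$ and a list of disjunctions. Two kinds are considered.

In the *job shop model*, operation $a$ has processing time $p_a$ and start time $x_a$. The constraints of $P_0$ require each job to perform its operations in order within the interval $[0,T]$. If operations $a,b$ of different jobs use the same machine, there is a disjunction

$$(x_b-x_a\ge p_a)\ \vee\ (x_a-x_b\ge p_b).\tag{1}$$

In the *zero-wait flow shop model* [17, Section 6.1], job $i$ runs without interruption from time $t_i$, again within $[0,T]$. For jobs $i,k$ that share a machine there is a disjunction

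$$(t_k-t_i\ge r_{ik})\ \vee\ (t_i-t_k\ge r_{ki}),\tag{2}$$

where $r_{ik}$ is the smallest lag that puts $i$ ahead of $k$ on all their common machines. Clearly $r_{ik}\le\ell$ and $r_{ik}+r_{ki}>0$.

In either model $P_0$ may include a horizon $T\le\bar T$, where $\bar T$ is at least the optimal makespan. Both models have the following properties.

**(A)** Each disjunction describes the union $D=D^+\cup D^-$ of two disjoint closed halfspaces.

**(B)** Suppose each job $i$ runs without waiting from time $t_i$. If $|t_i-t_k|\ge\ell$, then every disjunction between jobs $i$ and $k$ is satisfied.

### 1.2. Solution by branch and cut

We use the notion of a branch-and-cut proof found in Basu et al. [7]. A *derivation* is a finite tree whose nodes are polyhedra and whose root is $P_0$. At each nonleaf node $P$, a disjunction $D$ of the model is chosen and one of two *steps* is taken.

- A *branching step* creates the children $P\cap D^+$ and $P\cap D^-$.
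- A *cutting step* creates one child $P\cap H$, where $H$ is any closed halfspace that contains $P\cap D$.

The derivation *proves the bound* $z$ if $T\ge z$ holds on every leaf.

The elementary, strengthened, Beaumont and optimal separating inequalities of [17] are all obtained by cutting steps. The definition is more generous than these, since a cut may use every constraint at the node, including earlier cuts. There is no restriction on coefficients, and no charge for the work of finding a cut. A cut that serves a whole subtree is counted once.

### 1.3. Aim of this paper

The aim is to compare such derivations with those available in the traditional big-$M$ model. There are three results.

First, a derivation with $K\ge2$ steps proves a bound of at most $O(\ell\log^4K)$, in every shop model (Theorem 3).

Second, for $n$ jobs on one machine, a derivation of the exact optimum has at least $n!/2^n$ leaves, however many cuts it contains (Theorem 4).

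Third, once the 0–1 variables are present, $2n^3$ lift-and-project cuts prove the load bound for a machine with $n$ operations, without branching (Theorem 5).

These are statements about what can be derived from the disjunctions. A modeler who knows the load inequality can of course add it by hand. The lower bounds also do not cover learned logical constraints, or rounding arguments that treat start times as integers.

### 1.4. Previous work

Cuts from disjunctions go back to Balas [3], and lift-and-project cuts to Balas, Ceria and Cornuéjols [5]. Bonami et al. [8] studied cuts from wide split disjunctions, which exclude a strip as (1) does. The big-$M$ scheduling model is due to Manne [18]. Strong scheduling inequalities were found by Balas [4], Dyer and Wolsey [12], Applegate and Cook [2] and Queyranne [19]. Our concern is the number of steps a general-purpose method needs to recover the simplest of them.

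Dash [10] proved exponential lower bounds for branch and cut on special 0–1 programs, by way of monotone circuits. Basu et al. [7] compared branching with cutting for general disjunctions. They convert a cutting plane proof into a branching tree, but the size is raised to a power that grows with the dimension. A factorial lower bound for branching therefore yields no superpolynomial bound for cuts. Sidorov, Marijnissen and Demirović [20] used the pigeonhole principle to obtain an exponential lower bound for constraint programming proofs on a scheduling problem. We know of no earlier superpolynomial bound for derivations that combine branching with unrestricted cuts from (1) or (2).

The geometric problem in Section 3 resembles the plank problem of Bang [6] and the partition problems of Akopyan and Karasev [1]. Results of that kind add up widths or inradii, and they give a number of pieces that is linear in the side of the cube. A bound exponential in a power of the side is needed here.

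Two ideas in our proof have discrete precedents. Filmus et al. [13] analyze partitions of the Boolean cube into subcubes by choosing a large piece and using disjointness to eliminate a fraction of the others. Our argument has the same outline, with a translation and Grünbaum's inequality [16] in place of a branch on a variable. The slicing device of Section 3.1 is a continuous version of the restoration of density in Göös et al. [15].

### 1.5. Outline of the paper

Section 2 gives two examples. Section 3 proves the partition theorem, and Section 4 obtains the lower bounds for shop models. Section 5 constructs the short proof with 0–1 variables. The last section draws some consequences for modeling.

## 2. Two examples

Both examples concern $n$ jobs of unit length on one machine. The optimal makespan is $n$, and $P_0$ is given by $0\le x_i\le T-1$.

### 2.1. Branching alone

Select $q\le n$ jobs, and branch on any two of them whose order is not yet implied. The resulting tree has one leaf for each of the $q!$ orders, and $T\ge q$ holds at every leaf. Thus $q!-1$ steps prove the bound $q$. If there are enough jobs, $K$ steps can prove a bound of order $\log K/\log\log K$.

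Theorem 3 will show that cuts improve this to at most a fixed power of $\log K$.

### 2.2. Covers and partitions

Fix $T=L+1$, where $L\le n-2$ is a positive integer. The start times range over the cube $[0,L]^n$, and the disjunction for jobs $i\ne j$ excludes the *strip*

$$S_{ij}=\{u\in\mathbb R^n : |u_i-u_j|<1\}.$$

The strips that belong to any $L+2$ jobs already cover the cube. So $O(L^2)$ strips suffice for a cover, and no strong lower bound can come from measuring how much one strip removes.

A derivation produces more than a cover. Each step removes a convex subset of a strip, and no point is removed twice. The removed sets therefore form a *partition* into convex sets, and it is their disjointness that forces them to be numerous.

## 3. Convex partitions

### 3.1. Regions and slices

Divide the indices $1,\dots,n$ into $g$ blocks. A pair of distinct indices is *locked* if both lie in one block, and *free* otherwise. Given $w\in\mathbb R^n$, the equations

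$$u_i-u_j=w_i-w_j\qquad\text{for all locked pairs } i,j$$

define a *flat* of dimension $g$. Volume in the flat is Lebesgue measure with respect to one coordinate from each block. It does not matter which coordinates are chosen.

A *region of side $\sigma$* is a convex subset $R$ of a flat that has positive volume in that flat, and on which every coordinate stays in an interval of length $\sigma$. Regions need not be closed. The *density* of $R$ is

$$\delta(R)=\operatorname{vol}(R)/\sigma^g\le1 .$$

For a free pair $i,j$ and a number $a$, the *slice* $R\cap\{u:u_i-u_j=a\}$ lies in a flat with $g-1$ blocks, in which the blocks of $i$ and $j$ are merged. By Fubini's theorem, $\operatorname{vol}(R)$ is the integral over $a$ of the volumes of these slices.

Call $R$ *spread* if every slice has volume at most $(2/\sigma)\operatorname{vol}(R)$. If $v$ is uniformly distributed in a spread region, then for every free pair $i,j$ and every interval $I$,

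$$\Pr(v_i-v_j\in I)\le 2|I|/\sigma .\tag{3}$$

**Lemma 1.** *Every region $R$ of side $\sigma$ contains a spread region $X$ of side $\sigma$ that is obtained by some number $q\ge0$ of mergers and satisfies $\delta(X)\ge2^q\delta(R)$.*

**Proof.** If $R$ is not spread, some slice has volume greater than $(2/\sigma)\operatorname{vol}(R)$. This slice is a region of side $\sigma$ with density greater than $2\delta(R)$. Replace $R$ by the slice and repeat. The process ends because a region with one block is spread. □

A region has a *clash* if $|u_i-u_j|<1$ on it for some locked pair $i,j$.

**Lemma 2.** *A spread region of side $\sigma>4$ without a clash is contained in no strip $S_{ij}$.*

**Proof.** If $i,j$ is locked, the region misses $S_{ij}$. If it is free, (3) shows that $S_{ij}$ contains at most a fraction $4/\sigma<1$ of the region. □

### 3.2. Translating a convex set

The following classical result is needed.

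**Theorem 1** (Grünbaum [16]). *A closed halfspace that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

Let $R$ be a region with centroid $o$. Then $o\in R$. A convex subset of $R$ that omits $o$ lies on one side of a hyperplane of the flat through $o$. By Theorem 1, it has at most a fraction $1-1/e$ of the volume of $R$.

Given a convex set $X\subseteq R$ and $0<\eta<1$, define

$$X_v=(1-\eta)X+\eta v,\qquad v\in R.\tag{4}$$

These sets are translates of one another, and all lie in $R$.

**Lemma 3.** *Let $B$ be a convex set disjoint from $X_o$. If $v$ is uniformly distributed in $R$, then $X_v$ meets $B$ with probability at most $1-1/e$.*

**Proof.** The set of pairs $(x,v)\in X\times R$ with $(1-\eta)x+\eta v\in B$ is convex. Its projection $\{v\in R: X_v\cap B\neq\emptyset\}$ is therefore convex, and by hypothesis it omits $o$. □

### 3.3. The partition theorem

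**Theorem 2.** *Suppose $[0,L]^n$ is partitioned into at most $K\ge1$ convex sets, each contained in some strip $S_{ij}$. Then, regardless of $n$,*

$$L<6000\,\lambda^4,\qquad\text{where }\lambda=\lceil\log_2(K+1)\rceil .$$

The plan is to pass to a large piece of the partition and then translate it at random. The translation removes any clashes. It may bring other pieces back into contact with the region, but by Lemma 3 a fixed fraction of them is left behind.

**Proof.** Call the sets of the partition *cells*, and suppose that $L\ge6000\lambda^4$. Put

$$m_0=5\lambda^3,\qquad \eta_0=100m_0/L<1 .$$

We carry out $4\lambda$ rounds, each of which replaces the current region by a subregion. The current region will always be spread, have no clash, and have side at least $L/2$. By Lemma 2 it always meets at least two cells.

The initial region is the cube, with singleton blocks, side $L$ and density 1. Its slices have volume at most $L^{n-1}$, so it has the required properties.

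Consider a round that begins with a region $R$ of side $\sigma$ and centroid $o$. Let $N\ge2$ be the number of cells that meet $R$. As $A$ ranges over the cells, the convex sets

$$\{x\in R:(1-\eta_0)x+\eta_0o\in A\}$$

partition $R$. Fix a cell $A$ for which this set has volume at least $2^{-\lambda}\operatorname{vol}(R)$, and apply Lemma 1 to the set. After some number $q$ of mergers one obtains a spread region $X\subseteq R$ of side $\sigma$ with

$$\delta(X)\ge2^{q-\lambda}\delta(R),\qquad (1-\eta_0)X+\eta_0o\subseteq A.\tag{5}$$

Let $m$ be the number of pairs that are locked in $X$ but free in $R$, and set

$$\eta=100\max\{m,m_0\}/L .$$

The next region will be a set $X_v$ of the form (4), with side $(1-\eta)\sigma$. Scaling a region and its side by the same factor does not affect its density or whether it is spread, and neither does translation. So $X_v$ is spread and has the density of $X$, provided $\eta<1$.

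**Claim 1.** *Over the rounds up to and including the present one, the values of $m$ sum to at most $10\lambda^4$, and the values of $\eta$ sum to at most $1/2$.*

**Proof of Claim 1.** Let $Q$ be the total number of mergers in these rounds. Repeated use of (5) gives

$$1\ge\delta(X)\ge2^{Q-4\lambda^2},$$

so that $Q\le4\lambda^2$. The block sizes $b$ of $X$ satisfy $\sum(b-1)=Q$. The number of locked pairs is therefore

$$\sum b(b-1)/2\le Q(Q+1)/2\le10\lambda^4 .$$

This number is the sum of the values of $m$. The values of $\eta$ consequently sum to at most

$$100(10\lambda^4+4\lambda m_0)/L=3000\lambda^4/L\le1/2 .$$

This proves the claim.

In particular $\eta<1$, and the new side is $L\prod(1-\eta)\ge L/2$, where the product is over the rounds so far. It remains to choose $v$. Call the round *short* if $m\le m_0$.

**Claim 2.** *There is a $v\in R$ for which $X_v$ has no clash. In a short round it can be chosen so that, in addition, the number $N'$ of cells meeting $X_v$ satisfies $N'-1\le0.7(N-1)$.*

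**Proof of Claim 2.** Choose $v$ uniformly in $R$. Pairs that are locked in $R$ cannot clash, because $X_v\subseteq R$. Suppose that $i,j$ is newly locked, with $u_i-u_j=a$ on $X$. On $X_v$ this difference equals

$$(1-\eta)a+\eta(v_i-v_j).$$

The pair clashes only if $v_i-v_j$ falls in a certain interval of length $2/\eta$. The pair is free in $R$, so by (3) this has probability at most $4/(\eta\sigma)\le8/(\eta L)$. The probability of any clash is therefore at most $8m/(\eta L)\le0.08$.

In a short round $\eta=\eta_0$, and (5) says that $X_o\subseteq A$. Thus $A$ is one of the $N$ cells that meet $R$, and the other $N-1$ are disjoint from $X_o$. By Lemma 3, the expected number of these others that meet $X_v$ is at most $(1-1/e)(N-1)$. By Markov's inequality, their number exceeds $0.7(N-1)$ with probability at most $(1-1/e)/0.7<0.91$. Since $0.08+0.91<1$, a suitable $v$ exists. This proves the claim.

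All $4\lambda$ rounds can therefore be completed. By Claim 1, at most $10\lambda^4/m_0=2\lambda$ of them fail to be short. The regions are nested, so $N$ never increases. At the end,

$$N-1\le0.7^{2\lambda}K<2^{-\lambda}K<1 .$$

This contradicts $N\ge2$. □

## 4. Derivations without integer variables

### 4.1. The bound after $K$ steps

**Theorem 3.** *Consider any job shop or zero-wait flow shop model in which the longest job has length $\ell$. If a derivation with $K\ge1$ steps proves the bound $z$, then*

$$z\le\ell\,(1+6000\lambda^4),\qquad\text{where }\lambda=\lceil\log_2(K+1)\rceil .$$

**Proof.** A branching step at $P$ removes the set $P\setminus D$, which is the intersection of $P$ with two open halfspaces. A cutting step removes $P\setminus H$. In both cases the removed set is convex, and all of its points violate the disjunction used in the step. By (A), the children of a branching step are disjoint. It follows that $P_0$ is the disjoint union of the leaves and the $K$ removed sets.

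Let $L=6000\lambda^4$, and suppose $z>\ell(1+L)$. For $u\in[0,L]^n$, let $\Phi(u)$ be the point at which job $i$ runs without waiting from time $\ell u_i$, and $T=\ell(1+L)$. The map $\Phi$ is affine. Its image lies in $P_0$, since all jobs finish by $T$ and any horizon satisfies $\bar T\ge z$. The image meets no leaf, because $T<z$.

The inverse images of the removed sets therefore partition the cube into at most $K$ convex sets. By (B), the set that comes from a disjunction between jobs $i$ and $k$ lies in $S_{ik}$. This contradicts Theorem 2. □

The proof tolerates considerably stronger steps.

**Corollary 1.** *Suppose a derivation may also branch on arbitrary hyperplanes, and may add any cut that is valid for $P\cap D_1\cap\dots\cap D_q$, where $D_1,\dots,D_q$ are disjunctions of the model. Then $K\ge1$ steps prove a bound of at most $\ell\,(1+6000(\lambda+q)^4)$.*

**Proof.** When branching on a hyperplane, assign the points of the hyperplane to one child only. This shrinks some nodes to convex subsets, on which all later steps remain valid. The branching itself removes nothing.

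Every point removed by a cut violates one of $D_1,\dots,D_q$. Classify these points by the first disjunction they violate and by the terms they satisfy in the earlier disjunctions. This gives at most $2^q-1$ convex classes, each of which violates one disjunction throughout. The proof of Theorem 3 now applies with at most $K(2^q-1)$ cells. □

### 4.2. The exact bound

If the optimum is to be proved exactly, cuts can save very little of the enumeration in Section 2.1. The reason is that three unordered jobs defeat any finite number of cuts. The argument for this is of the type used by Cook, Kannan and Schrijver [9] to exhibit infinite split rank.

**Theorem 4.** *Consider $n$ jobs on one machine, each consisting of one operation, with total processing time $z^*$. Every derivation in the sense of Section 1.2 that proves the bound $z^*$ has at least $\lfloor n/2\rfloor!\,\lceil n/2\rceil!\ge n!/2^n$ leaves.*

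**Proof.** There are $n!$ feasible schedules with $T=z^*$, and each belongs to a leaf. Consider a leaf that contains one of them. The branching decisions on its path generate a partial order on the jobs.

**Claim.** *No three jobs are pairwise incomparable in this order.*

**Proof of Claim.** Suppose $a,b,c$ are. List their predecessors first, then $a,b,c$, and then the remaining jobs, so as to obtain a linear extension of the order. Let $Z$ be the convex set of points of $P_0$ at which the first group runs in the listed order without idle time from 0, the last group runs in the listed order without idle time until $T$, and each of $a,b,c$ lies in the window between the groups.

All branching decisions on the path hold throughout $Z$. So do all disjunctions except the three among $a,b,c$. The set $Z$ contains six feasible schedules with $T=z^*$, which no step on the path removes. It also contains a point with $T<z^*$, obtained by starting $a,b,c$ together.

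We show that every node on the path contains a point of $Z$ with $T<z^*$. Let $w$ be such a point of the node $P$. The only step that can remove $w$ is a cut from one of the three remaining disjunctions, say the disjunction $D$ for $a$ and $b$. The schedule in $Z$ with $T=z^*$ and order $a,c,b$ satisfies $x_b-x_a\ge p_a$ strictly. Moving slightly from this schedule toward $w$ gives a point of $P\cap Z\cap D$ with $T<z^*$, and the cut must retain it.

Hence the leaf contains a point with $T<z^*$, contrary to hypothesis. This proves the claim.

By Dilworth's theorem [11], a partial order with no three pairwise incomparable elements is a union of two chains. It therefore has at most $\binom{n}{\lfloor n/2\rfloor}$ linear extensions, and the leaf contains at most this many of the $n!$ schedules. The theorem follows. □

## 5. Derivations with integer variables

### 5.1. The big-$M$ model

Number the operations on one machine $1,\dots,n$, and let $y_{ab}=1$ when $a$ precedes $b$. The continuous relaxation of the big-$M$ model is

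$$\begin{aligned}
&x_b-x_a-p_a+My_{ba}\ge0, && a\ne b,\\
&y_{ab}+y_{ba}=1,\quad y_{ab}\ge0, && a\ne b,\\
&0\le x_a\le T-p_a, && a=1,\dots,n,
\end{aligned}\tag{6}$$

where $M\ge\sum_ip_i$. The big-$M$ version of either shop model implies (6) for each machine. In the flow shop, $x_a$ is the start time of the job plus a constant. If two operations belong to one job, $y_{ab}$ is a constant.

The relaxation is indeed weak. If there is a horizon and $M\ge2\bar T$, the variables $y_{ab}$ can all be set to $1/2$ at any point of $P_0$. In that case (6) adds no restriction on the start times.

A *lift-and-project cut* is an inequality that is valid for the current polyhedron both when $y_{ab}=0$ and when $y_{ab}=1$, for some one pair $a,b$. Like a cutting step of Section 1.2, it uses the order of only two operations.

### 5.2. A short proof of the load bound

**Theorem 5.** *The inequality $T\ge\sum_ip_i$ can be derived from (6) with at most $2n^3$ lift-and-project cuts and no branching.*

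The proof accounts for the operations that lie between $a$ and $b$, admitting one more candidate at each stage, in the manner of Floyd's shortest path recursion [14]. Inequalities with terms of this kind are familiar in one-machine scheduling [2,12]. What matters here is the length of their derivation.

**Proof.** Introduce an initial operation $0$ and a final operation $n+1$ by setting

$$x_0=p_0=0,\qquad x_{n+1}=T,\qquad y_{b0}=y_{n+1,a}=0 .$$

For distinct $a\in\{0,\dots,n\}$ and $b\in\{1,\dots,n+1\}$, and for $0\le k\le n$, define

$$G_k(a,b)=x_b-x_a-p_a+My_{ba}-\sum_{\substack{1\le i\le k\\ i\ne a,b}}p_i\,(1-y_{ia}-y_{bi}).$$

The inequalities $G_0(a,b)\ge0$ follow from (6), and $G_n(0,n+1)\ge0$ is the desired bound.

Suppose that all the inequalities $G_{k-1}(a,b)\ge0$ have been derived. If $k\in\{a,b\}$, then $G_k(a,b)=G_{k-1}(a,b)$. Otherwise,

$$G_k(a,b)=G_{k-1}(a,b)+p_k(y_{ka}+y_{bk}-1).\tag{7}$$

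There is also a second identity. Let $\alpha=p_a$ if $a<k$ and $\alpha=0$ otherwise, and let $\beta=p_b$ if $b<k$ and $\beta=0$ otherwise. In the sum $G_{k-1}(a,k)+G_{k-1}(k,b)$, the two terms for an index $i\ne a,b$ combine to give $-p_i(1-y_{ia}-y_{bi})$, because $y_{ik}+y_{ki}=1$. The indices $i=a$ and $i=b$ contribute $-\alpha(y_{ka}-y_{ba})$ and $-\beta(y_{bk}-y_{ba})$. Hence

$$\begin{aligned}
G_k(a,b)+My_{ka}+My_{bk}={}&G_{k-1}(a,k)+G_{k-1}(k,b)+(M-\alpha-\beta)\,y_{ba}\\
&+(p_k+\alpha)\,y_{ka}+(p_k+\beta)\,y_{bk}.
\end{aligned}\tag{8}$$

Every term on the right of (8) is nonnegative on the current polyhedron.

Now add the cut

$$G_k(a,b)+My_{ka}\ge0.\tag{9}$$

It holds by (8) when $y_{bk}=0$, and by (7) when $y_{bk}=1$. Then add the cut $G_k(a,b)\ge0$. It holds by (9) when $y_{ka}=0$, and by (7) when $y_{ka}=1$. If $y_{bk}$ or $y_{ka}$ is a constant, the corresponding inequality is already implied.

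For each $k$ there are at most $n^2$ pairs $a,b$ that avoid $k$, and each needs at most two cuts. The total is at most $2n^3$. □

Theorems 3 and 5 together give the separation.

**Corollary 2.** *For $n$ unit jobs on one machine, the big-$M$ model proves the optimal makespan $n$ with at most $2n^3$ lift-and-project cuts. Without the 0–1 variables, a derivation with polynomially many steps proves a bound of only $O(\log^4n)$. For any fixed $0<\varepsilon\le1$, a derivation of the bound $\varepsilon n$ has $2^{\Omega(n^{1/4})}$ steps.*

## 6. Conclusions

Hooker and Osorio distinguish two purposes of integer variables: stating a constraint and relaxing it. The results above point to a third, which is to record the intermediate conclusions of a cutting plane proof. The inequality $G_k(a,b)\ge0$ says how far apart two operations must be under any of exponentially many orders of the others. Theorem 3 shows that no small set of cuts in the start times can take over this role.

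Some practical suggestions follow.

- A weak continuous relaxation does not by itself show that 0–1 variables are dispensable. If general-purpose cuts will be generated, the variables can make an exponential difference even when their relaxation is vacuous.
- If the variables are removed from a scheduling model, inequalities that involve a whole machine, such as those of [4,19], should be supplied explicitly. By Corollary 1, cuts from small groups of disjunctions cannot efficiently replace them on heavily loaded machines.

These results are consistent with the flow shop experiments in [17], which favored the logical model in a comparison of branching algorithms. The constant in Theorem 3 is large, so the theorem describes growth and says nothing about small instances. Theorem 5 exhibits a short proof but does not assert that a particular separation routine will find it.

The exponent remains to be determined. For sufficiently many unit jobs, the best bound provable in $K$ steps lies between constant multiples of $\log K/\log\log K$ and $\log^4K$. We do not know whether cuts improve on branching alone by more than a constant factor.
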